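# A Polylogarithmic Approximation for (1/ℓ, k)-Anonymous Data Publishing

Claude

*Autonomous unpublished manuscript*

**Abstract** In an (α, k)-anonymous table, every equivalence class has at least k tuples, and at most a fraction α of them carry the sensitive value. Wong, Li, Fu and Wang showed that producing such a table by local recoding with least distortion is NP-hard, and gave heuristics without a distortion guarantee. We give polylogarithmic approximations for one sensitive value and α = 1/ℓ, where ℓ is an integer. Both privacy requirements are met exactly. Let H be the sum of the heights of the attribute taxonomies, and suppose k ≥ ℓ. We obtain ratio O(log¹³(kH)) in time polynomial in the table size and the number of full-domain generalizations. For every fixed H, we obtain ratio O(log⁴(2H)) in polynomial time, independently of k, ℓ and the table size. For k < ℓ, the bounds for k = ℓ hold with an additional factor (ℓ/k)². The closest earlier guarantees under a frequency cap grow at least linearly with the number of attributes.

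**Keywords:** privacy, data publishing, (α, k)-anonymity, local recoding, approximation algorithms

## 1 Introduction

A published table should reveal neither which record belongs to a person nor whether that person has a sensitive condition. The (α, k)-anonymity model of Wong, Li, Fu and Wang [15] addresses both risks. Their experiments show that local recoding loses much less information than global recoding. They leave open how close an efficient algorithm can come to the *best* local recoding.

Table 1 shows where the difficulty lies. Let α = 1/2 and k = 2, and let HIV be the sensitive value.

| No | Job | Birth | Town | Illness |
|---|---|---|---|---|
| 1 | nurse | 1980 | Ayr | HIV |
| 2 | nurse | 1980 | Ayr | HIV |
| 3 | nurse | 1962 | Ayr | cold |
| 4 | nurse | 1962 | Ayr | asthma |
| 5 | clerk | 1980 | Ayr | cold |
| 6 | clerk | 1980 | Ayr | gout |
| 7 | clerk | 1980 | Ayr | asthma |

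**Table 1** A Table to Be Anonymized

The classes {1, 3}, {2, 4} and {5, 6, 7} need four suppressions, which is optimal. Pairing tuple 1 with tuple 5 looks equally cheap. After that choice, however, any single partner for tuple 2 leaves another tuple stranded.

Non-sensitive tuples are thus a scarce resource. Each can be counted in only one class, and taking one may destroy the anonymity of others. Plain k-anonymity has neither problem, since two overlapping classes can always be merged.

For k-anonymity by suppression with m attributes, the known ratios include O(k log k) [11], O(k) [1], O(log k) in time n^{O(k)} [12], and m [9]. That problem is NP-hard already for k = 3 and three attributes [3].

The closest work with a frequency cap concerns ℓ-diversity, in which every value of the sensitive attribute is capped at 1/ℓ. Xiao, Yi and Tao [16] obtain ratio ℓm. Dondi, Mauri and Zoppis [5] obtain ratio m when the number of sensitive values is constant. We know of no earlier polylogarithmic guarantee for the model of [15].

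The problem also resembles fairlet decomposition [4] and the problem of finding a forest whose components have nonnegative charge [6]. Zhao and Xiao [17] recently gave an (8 + ε)-approximation for the latter. These problems pay for sums of distances, whereas a class pays once for each generalized attribute. For instance, the 2^m binary tuples vary in only m attributes, but a tree spanning them has length at least 2^m − 1.

**Our Contributions:**

- For one sensitive value, α = 1/ℓ and k ≥ ℓ, we give an O(log¹³(kH))-approximation. Its running time is polynomial in the table size and in the size of the generalization lattice searched by Incognito [8].
- Under the same assumptions, we give an O(log⁴(2H))-approximation that runs in polynomial time for each fixed H. For suppression, H = m, so the dependence on m is polylogarithmic rather than linear.

Like the progressive heuristic of [15], the algorithm removes exactly balanced *trunks* and passes on *stubs*. Greedy removal can let errors compound from one scale to the next, as it does in matching [13]. We prevent this by discounting generalizations that have been used before. We also place *tolls* on tuples whose removal would strand others.

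## 2 Problem Definition

Let D be a table of n tuples. Quasi-identifier attribute i has a taxonomy tree of height h_i, with the raw values at height 0. Put H = Σ h_i and Λ = Π(h_i + 1). Thus Λ ≤ 2^H is the number of full-domain generalizations.

Let α = 1/ℓ, where 2 ≤ ℓ ≤ n, and put p = ℓ − 1. A tuple is *red* if it has the sensitive value, and *blue* otherwise.

**Definition 1 (Valid Set)** The *charge* of S ⊆ D is b(S) = (number of blue tuples) − p·(number of red tuples). The set S is *valid* if |S| ≥ k and b(S) ≥ 0.

The condition b(S) ≥ 0 says that the sensitive fraction is at most α. This is the exact requirement of [15, Definition 4]. We do not use the rounded variant in [15, Definition 5].

**Definition 2 (Distortion)** The *cost* c(S) of a nonempty set S is the sum, over the attributes, of the height of the lowest common ancestor of its values. The *distortion* of a partition of D is Σ_E |E|·c(E). OPT is the least distortion of a partition into valid sets.

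This is the optimal recoding cost of [15]. Two parts may receive the same published value, but a disjoint union of valid sets is valid.

**Definition 3 (Pattern)** Let ⟨S⟩ be the set of all tuples that match the lowest common generalization of S. Sets of this form are *patterns*.

For example, ⟨{1, 3}⟩ = {1, 2, 3, 4} in Table 1. We have c(⟨S⟩) = c(S). There are at most nΛ patterns, and D is one of them. Two ancestors of the same value are comparable, so

c(A ∪ B) ≤ c(A) + c(B) whenever A ∩ B ≠ ∅.  (1)

Hence d(u, v) = c({u, v}) satisfies the triangle inequality. For sets, d denotes the least distance between their members.

A family of patterns is *connected* if its intersection graph is connected. By (1), the cost of its union is then at most the sum of its members' costs. We identify a component of a family with its union when convenient.

Put

a = ⌈k/ℓ⌉, K = aℓ, g = ap, κ = K/k.

Then k ≤ K ≤ 2g. If k ≥ ℓ then κ ≤ 2, and otherwise κ = ℓ/k.

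**Definition 4 (Trunk)** A *trunk* consists of j red and pj blue tuples, where 1 ≤ j ≤ a.

We give each red tuple p *slots*. The blue tuples of a trunk fill its slots exactly.

The main results follow. Both assume that D is valid, since otherwise there is no solution. The constants in the ratios are absolute.

**Theorem 1** *For one sensitive value and α = 1/ℓ, a partition into valid sets with distortion O(κ² log¹³(KH))·OPT can be found deterministically in time polynomial in the input size and Λ.*

**Theorem 2** *For one sensitive value and α = 1/ℓ, a partition into valid sets with distortion O(κ² log⁴(2H))·OPT can be found deterministically in time (nΛ)^{O(H log(2H))}.*

If n < 2k, the only solution is {D}. The case OPT = 0 is also easy to recognize. We exclude both cases, fix an optimal partition, and put β = OPT/k. The optimal classes satisfy

Σ |E|·c(E) = kβ and Σ c(E) ≤ β.

The algorithm has a parameter R. For Theorem 1 we take R = KH. For Theorem 2 we take R = H and assume β ≥ H; the remaining case is solved exactly in Section 4.4. Put L = ⌈1 + ln R⌉. In both settings, for x ∈ {a, K} and every integer N ≥ 0,

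N ≤ xβ/R implies H⌈N/x⌉ ≤ 2β.  (2)

Indeed, if β ≥ H, then H(β/R + 1) ≤ 2β. Otherwise R = KH, and N = 0.

We shall use the following lemma to divide tuples into groups.

**Lemma 1 (Blocks)** *Let 𝒩 be a connected family with weights 0 ≤ w(P) ≤ ω and total weight w(𝒩). Take qs items, each a tuple attached to a member of 𝒩 that contains it; tuples may repeat. The items can be divided into q blocks of size s, each covered by a connected subfamily, so that these subfamilies have total weight at most 2w(𝒩) + qω.*

*The blocks are intervals of an order in which the items attached to any one member are consecutive, in any prescribed order.*

**Proof:** Root a spanning tree of the intersection graph, list the items in preorder, and cut the list into blocks. Cover each block by the smallest subtree containing its attachment points. The top nodes of these subtrees weigh at most qω in total.

If P is a non-top node of such a subtree, the block has items both inside and outside the full subtree rooted at P. The items inside form an interval of the list, so this happens for at most two blocks. □

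## 3 Sites and Tolls

This section expresses the danger of stranding tuples as a price on certain blue tuples.

A pattern is *viable* if it contains a valid set. This can be decided from its numbers of red and blue tuples. The following selection is of a kind familiar from facility location [10].

**Definition 5 (Site)** Scan the viable patterns in nondecreasing order of cost. Accept P as a *site* if d(P, C) > c(P) for every site C accepted earlier.

Sites are disjoint, and each has at least k tuples.

**Lemma 2** *Let Q be a viable pattern.*

*(i) Some site C has c(C) ≤ c(Q) and d(Q, C) ≤ c(Q).*

*(ii) Every site C that meets Q has c(C) ≤ 2c(Q).*

**Proof:** Part (i) follows from the scan. For (ii), let C′ be the site given by (i). If C′ = C, we are done. Otherwise c(C) < d(C, C′) ≤ c(Q) + d(Q, C′) ≤ 2c(Q). □

**Definition 6 (Toll)** For a viable pattern P, let need(P) = 0 if |P| ≥ 2k. Otherwise, let need(P) be the least charge of a valid subset of P.

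In each site C, choose distinct blue tuples u_1, …, u_{need(C)}. The *toll* of u_i is

min { c(P) : P ⊇ C is a pattern and need(P) < i }.

All other tuples are untolled. For Y ⊆ D, let toll(Y) be the sum over all sites C of the largest toll in Y ∩ C, taken as 0 if there is none.

Tolls are finite because need(D) = 0. A site has fewer than 2k tolled tuples, and each of their tolls is at least c(C). The function toll(·) is subadditive.

For example, in Table 1 the pattern {5, 6, 7} is a site with need 2. Two of its tuples are tolled, and the third may be taken freely.

For each site C, let E_C be a cheapest optimal class that meets C. Each tuple of C lies in an optimal class of cost at least c(E_C). Together with Lemma 2(ii), this gives

Σ_C c(E_C) ≤ β and Σ_C c(C) ≤ 2β.  (3)

The next lemma shows what paying a toll achieves.

**Lemma 3** *For any X ⊆ D, we can find patterns P_C ⊇ C such that P_C has at least need(P_C) blue tuples outside X, and Σ_C c(P_C) ≤ toll(X) + 2β.*

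**Proof:** If X contains no tolled tuple of C, take P_C = C. Otherwise, let i be least with u_i ∈ X, and let P_C attain the toll of u_i. Then need(P_C) ≤ i − 1, and u_1, …, u_{i−1} lie outside X. Now apply (3). □

Conversely, the optimal solution can be adjusted to pay little in tolls.

**Lemma 4** *There are patterns G_C ⊇ C with c(G_C) ≤ 5c(E_C), and an injection φ from all slots to blue tuples, with the following properties. Let s be a slot of a red tuple in the optimal class E.*

*(i) Either φ(s) ∈ E, or s is diverted at a site C that meets E, and φ(s) ∈ G_C. Fewer than 2k slots are diverted at each site.*

*(ii) If φ(s) is a tolled tuple of C, then C meets E and the toll is at most c(G_C).*

**Proof:** First fill every slot from its own optimal class. Each class E then has b(E) unused blue tuples.

If E_C meets a second site C′, put G_C = ⟨C ∪ E_C ∪ C′⟩. This pattern has at least 2k tuples, so need(G_C) = 0. Otherwise put G_C = ⟨C ∪ E_C⟩, so that need(G_C) ≤ b(E_C). The cost bound follows from (1) and Lemma 2(ii).

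Call u_i ∈ C *forbidden* if i ≤ need(G_C). Every other tolled tuple of C has toll at most c(G_C).

Forbidden tuples occur only in the second case, and there are at most b(E_C) of them. So E_C has at least as many unused, unforbidden blue tuples as C has used, forbidden ones. Replace the latter by the former, and call the affected slots diverted at C. Since E_C meets no other site, replacements for different sites do not conflict. □

## 4 Local-Recoding

The algorithm has three stages. It covers the red tuples by trunks (Section 4.1), reserves valid sets near the sites (Section 4.2), and forms the final classes (Section 4.3). Section 4.4 implements the one subroutine that it needs.

### 4.1 Progressive Removal with Discounts

A tuple is *free* until it is put in a trunk. Patterns become *marked* as they are used. For a parameter ρ ≥ 1, put

ε = 1/(600ρL).

The *weight* w(P) is εc(P) if P is marked, and c(P) otherwise.

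**Definition 7 (Collection)** A *collection* with root r ∈ D consists of a connected family ℱ whose union contains r, and a set Y of free tuples of one colour in that union. Its *price* is w(ℱ) + toll(Y).

Until Section 4.4, assume a subroutine that takes a root, a colour and a size |Y| ≤ K, and returns a collection whose price is within a factor ρ of the least possible. We use it in two kinds of move.

**Short Move:** Choose a root r and 1 ≤ j ≤ a. Collect j red and pj blue tuples, both with root r. They form a trunk. The price of the move is the sum of the two prices.

**Long Move:** Choose roots r and r′. Collect a group A of a red tuples with root r, and a group B of g blue tuples with root r′.

The groups from earlier long moves are matched in red–blue pairs, and each pair is a trunk. To extend this matching, find a shortest path from r to r′ in the following directed graph on D.

- Any two tuples of a pattern P are joined in both directions. The length is ε²c(P) if P is marked, and c(P) otherwise.
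- Each matched pair has an arc of length 0 from its blue root to its red root.

Suppose the path uses the arcs of the pairs (A_1, B_1), …, (A_t, B_t), in this order. Replace these pairs by (A, B_1), (A_1, B_2), …, (A_t, B). If t = 0, add the pair (A, B). The price of the move is the sum of the two collection prices and the path length.

**Algorithm 1** Progressive Removal with Discounts

```
all tuples are free and no pattern is marked
loop
  let N be the number of free red tuples
  record a candidate: the current trunks, together with ⌈N/a⌉ trunks
    formed from the free red tuples and pN free blue tuples of least toll
  if N = 0 then exit the loop
  perform the move of least price per newly covered red tuple
  mark all patterns in its collections and on its path
end loop
return the candidate of least (sum of trunk costs + toll of their union)
```

A set of blue tuples with given size and least toll is found by a knapsack dynamic program over the sites.

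Let Z be the total price paid so far. Let F be the sum of c(P) over the families of all collections used so far, counted with multiplicity. Let μ be the largest cost of a marked pattern, or 0 if there is none. The definitions give four facts.

- **(F1)** A pattern is paid for in full when it is first marked. So the marked patterns cost at most Z in total, and μ is at most the largest price of a move.
- **(F2)** F ≤ Z/ε.
- **(F3)** The distances between matched roots sum to at most Z/ε². So the trunks cost at most Z/ε + Z/ε² in total. The toll of their union is at most Z.
- **(F4)** Each trunk lies in one component of the marked patterns.

**Augmenting Walks:** To compare the current state with the optimum, fix a threshold τ ≥ 0. An optimal class is *cheap* if its cost is at most τ. Let 𝒩 consist of

- the patterns ⟨E⟩ of the cheap classes;
- the patterns G_C with c(E_C) ≤ τ;
- all marked patterns and all patterns of cost 0.

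The components of 𝒩 partition D. By (3), Lemma 4 and (F1),

W := w(𝒩) ≤ 6β + εZ,

and every member has weight at most ω := 5τ + εμ.

Within each current trunk, fix a bijection between slots and blue tuples. From each slot of a free red tuple, walk as follows.

1. If the red tuple of the current slot s is not in a cheap class, the walk *fails*.
2. Otherwise go to φ(s). If this tuple is free, the walk *succeeds*.
3. Otherwise go to the slot that φ(s) currently fills, and repeat.

Both assignments are injective, and no starting slot is currently filled. Hence the walks are finite and share no slot or blue tuple. Each walk stays in one component of 𝒩, by Lemma 4(i) and (F4).

Suppose a component Γ contains N_Γ free red tuples, and v_Γ red tuples of classes that are not cheap. At most p·v_Γ of its walks fail. So at least p·n_Γ succeed, where n_Γ = max(0, N_Γ − v_Γ).

By Lemma 4(ii), if a successful walk ends at a tolled tuple of C, then G_C ∈ 𝒩 and the toll is at most c(G_C).

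**Lemma 5** *If N > 0 red tuples are free, some move has price per red tuple at most*

*(264ρβ + 22ρεZ)/N + 4ρεμ/a.*

**Proof:** Take τ = 2aβ/N. The classes that are not cheap have at most kβ/τ tuples, and hence at most aβ/τ = N/2 red tuples. Therefore Σ n_Γ ≥ N/2.

Write n_Γ = q_Γ·a + j_Γ with 0 ≤ j_Γ < a, and put q = Σ q_Γ. In each Γ, use p·j_Γ successful walks for a short move and g·q_Γ others for long moves.

*Short moves.* The p·j_Γ walks start at no fewer than j_Γ distinct red tuples and end at distinct blue tuples. Use the whole component as the family of both collections. Over the components with j_Γ > 0, these moves have total price at most ρ(2W + 5β).

*Collections for long moves.* In each component, apply Lemma 1 with block size g, once to the starts of the other walks and once to their ends. Attach the tolled ends in a site C to G_C, consecutively.

The families of all start and end blocks weigh at most 4W + 2qω in total. Each start block involves at least a distinct red tuples. The tolled ends in one site number fewer than 2k ≤ 4g, so they meet at most five blocks. The tolls of the end blocks therefore sum to at most 25β.

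Choose a root in the family of each block. Each of the gq walks now specifies a long move, between the roots of its start block and its end block. Give this move multiplicity 1/g, so that every block is used with total multiplicity 1.

*Paths for long moves.* One path for such a move crosses the start family, follows the walk, and crosses the end family. The two crossings have lengths at most the weights of the two families.

By Lemma 4(i), the steps from s to φ(s), over all walks, have total length at most

kβ + 2k·5β ≤ 22gβ.

A step from a blue tuple to the slot it fills can follow the two marked families of its trunk. If the trunk is a matched pair, the step also uses the pair's arc of length 0. Each family serves at most g such steps, so these steps have total length at most gε²F ≤ gεZ.

*Averaging.* Counted with multiplicity, all these moves have total price at most

ρ(2W + 5β) + (ρ + 1)(4W + 2qω) + 25ρβ + 22β + εZ
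≤ 112ρβ + 11ρεZ + 4ρqω.

With the same multiplicities, they cover Σ n_Γ ≥ max(N/2, qa) red tuples. So one of them has price per red tuple at most

(224ρβ + 22ρεZ)/N + 4ρω/a.

Substituting ω = 10aβ/N + εμ proves the lemma. □

**Lemma 6** *Algorithm 1 returns disjoint trunks that cover all red tuples. Their total cost plus the toll of their union is O(ρ³L³β).*

**Proof:** We first show that every move has price 0 while N > aβ. Inductively, all marked patterns have cost 0. Take τ = 0. The classes of positive cost contain at most aβ red tuples, so some n_Γ is positive. All members of 𝒩 have cost 0, and no end has positive toll. This gives a short move of price 0.

Next consider the moves that start with aβ/R < N ≤ aβ. We claim that each has price per red tuple at most 600ρβ/N.

If such a move covers j red tuples and is not the last, then j/N ≤ ln(N/(N − j)). The fractions j/N therefore sum to at most 1 + ln R ≤ L. If the claim holds for all earlier moves, then

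Z ≤ 600ρLβ = β/ε and μ ≤ 600ρβa/N.

Since 4ρε ≤ 1/2, Lemma 5 bounds the next price per red tuple by (286 + 300)ρβ/N. This proves the claim.

Now consider the first candidate recorded with N ≤ aβ/R. At that time Z ≤ 600ρLβ. With τ = H every walk succeeds, so there are pN free blue tuples whose toll is at most 5β. By (2), the last ⌈N/a⌉ trunks cost at most 2β. Together with (F3), this gives the bound. □

### 4.2 Reserving Hosts

Trunks may be smaller than k, and some blue tuples remain outside them. We now reserve valid sets, called *hosts*, which can absorb small remainders.

An *atom* is a trunk or a single blue tuple outside all trunks. The *level* of a tuple is the cost of its atom. Apply Lemma 3 to the union of the trunks, and put

Δ = Σ_T c(T) + Σ_C c(P_C) = O(ρ³L³β),

where T ranges over the trunks.

**First Scan:** Scan the sites in nondecreasing order of c(P_C). *Keep* C if P_C is disjoint from P_{C′} for every site C′ kept earlier.

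For a kept site with |P_C| < 2k, put t_C = c(P_C). For any other kept site, let t_C be the larger of c(P_C) and the k-th smallest level in P_C.

In the latter case, at least k tuples of P_C have level at least the k-th smallest. The kept patterns are disjoint, and all levels sum to at most KΔ. Therefore

Σ t_C ≤ (1 + κ)Δ.  (4)

**Second Scan:** For a kept site, let Y_C be the union of the atoms that meet P_C and have cost at most t_C. Scan the kept sites in nondecreasing order of t_C. *Select* C if P_C ∪ Y_C is disjoint from the corresponding sets of all sites selected earlier.

Each selected site receives a host.

- If |Y_C| ≥ k, the site is *rich*. Its host is a union of whole atoms of Y_C, of size at least k and less than 2K.
- Otherwise the site is *poor*. By the definition of t_C, we then have |P_C| < 2k and t_C = c(P_C). Its host is a valid subset of P_C with charge need(P_C).

Hosts are valid, pairwise disjoint, and smaller than 2K. The host of a poor site may cut through trunks, which must then be rebuilt.

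**Lemma 7** *We can find disjoint trunks that avoid all hosts, cover all red tuples outside the hosts, and have total cost O(LΔ).*

**Proof:** *Choosing the blue tuples.* Suppose the host of a poor site C contains x red tuples, y blue tuples from trunks, and z other blue tuples. By Lemma 3, P_C contains at least y + z − px blue tuples outside the trunks. We can therefore map the y tuples injectively to

- slots of the x red tuples, or
- blue tuples of P_C that lie in neither a trunk nor the host.

Fill the slots of each old trunk with its own blue tuples. From each slot of a red tuple outside the hosts, walk to the blue tuple that fills it. If that tuple lies in a host, apply the injection just defined, and continue in the same way if the result is a slot.

No walk enters a rich host, since such a host consists of whole atoms. By injectivity, the walks share no slot or blue tuple, and they end at distinct blue tuples outside the hosts. Let X consist of these ends and the red tuples outside the hosts.

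Let ℳ consist of ⟨T⟩ for each old trunk T and P_C for each poor site C, with repeated patterns counted separately. Its total cost is at most Δ. Each member carries at most 2K steps of the walks.

*Bounding the imbalance.* For an integer τ ≥ 0, call a member of ℳ *heavy* if its cost exceeds τ. There are at most Δ/(τ + 1) heavy members. The *τ-components* are the components formed by the other members and all patterns of cost 0.

For a τ-component Γ, put b_Γ = b(X ∩ Γ). This is the number of walks ending in Γ minus the number starting there. A walk can leave Γ only through a heavy member, so

Σ |b_Γ| ≤ 4KΔ/(τ + 1).  (5)

If b_Γ < 0, some walk starts in Γ and leaves it. Consider the first heavy member that this walk uses.

- If the member comes from a trunk, Γ contains one of that trunk's at most a red tuples.
- If it is P_C, the previous step used a trunk that lies in Γ, meets P_C, and has cost at most τ < t_C. That trunk lies in Y_C. Since C is poor, Y_C has at most a red tuples.

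Thus each heavy member accounts for at most a components, and

at most aΔ/(τ + 1) components have b_Γ < 0.  (6)

*Forming groups.* Process τ = 0, 1, 3, 7, …, ending at the first value that is at least H. In each τ-component Γ, the tuples of X not yet grouped will have charge b_Γ. Set aside a *stub* of exactly this charge.

- If b_Γ ≥ 0, the stub consists of b_Γ blue tuples.
- Otherwise it consists of j = ⌈|b_Γ|/p⌉ red tuples and pj − |b_Γ| blue tuples. These exist because the number of available blue tuples is congruent to b_Γ modulo p.

The other available tuples have charge 0. Divide them into equally many red groups of size a and blue groups of size g, together with at most one smaller trunk. Use Lemma 1, with weights c, to form the groups of each colour. The smaller trunk costs at most the sum of the costs of the members of its component.

Only the stubs pass to the next round, so the assertion about charges is preserved. In the last round all stubs are empty.

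A stub has at most |b_Γ| tuples if b_Γ ≥ 0, and at most |b_Γ| + ℓ tuples otherwise. By (5) and (6), the stubs left by round τ have at most 5KΔ/(τ + 1) tuples in total.

The next round has threshold 2τ + 1 and forms at most 5Δ/(τ + 1) groups of each colour. By Lemma 1, its groups and smaller trunks cost at most

2(2Δ + 10Δ) + Δ = 25Δ.

Round 0 costs nothing. The total over all rounds is therefore O(LΔ).

*Matching the groups.* Choose a representative tuple in each group. From each slot of a red group, follow its walk. If the walk ends in one of the new smaller trunks, pass to the slot that its end fills there, and follow that slot's walk. Continue until a blue group is reached.

This defines a g-regular bipartite multigraph on the groups. The distances between representatives along its edges sum to at most 2KΔ + g·O(LΔ). Such a multigraph is a union of g perfect matchings, so a minimum-cost perfect matching has cost O(LΔ). Its pairs, together with the smaller trunks, are the required trunks. □

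### 4.3 Forming the Classes

**Lemma 8** *We can partition D into sets V_i of size at most K, each contained in a viable pattern Q_i, so that Σ c(Q_i) = O(Lβ).*

**Proof:** Repeatedly choose a viable pattern and at most K uncovered tuples in it, minimizing the cost per tuple. Let N be the number of uncovered tuples.

If N > Kβ, some uncovered tuple lies in an optimal class of cost 0, so the step is free. In general, the optimal classes cover the N tuples at cost at most Σ ⌈|E|/K⌉c(E) ≤ 2β. Hence the step costs at most 2β/N per tuple.

As in Lemma 6, reaching N ≤ Kβ/R costs at most 2Lβ. By (2), the rest can then be covered with the pattern D at cost at most 2β. We try this completion at every step and keep the best result. □

**Lemma 9** *We can partition D into valid sets with distortion O(κ²ρ³L⁴)·OPT.*

**Proof:** The tuples outside the hosts form new atoms: the trunks of Lemma 7 and single blue tuples. Assign each new atom to an index i that minimizes c(Q_i) among the sets V_i that it meets. Pack the atoms assigned to i into *parcels* of size in [K, 2K), with at most one smaller parcel.

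If n_i tuples are assigned to i, then Σ n_i·c(Q_i) ≤ K·Σ c(Q_i), by the choice of indices. Consequently, the sum of c(Q_i) over all parcels is at most 2Σ c(Q_i).

Fix a tuple r_C in each site. Send every parcel with index i to the site C given by Lemma 2(i) for Q_i. By (1), the parcel together with r_C costs at most 3c(Q_i) plus the costs of its atoms.

Give each unselected site a parent.

- A site C rejected in the first scan points to a kept site that blocked it. Their fixed tuples are at distance at most 2c(P_C).
- A site C rejected in the second scan points to a selected site that blocked it. Their fixed tuples are at distance at most 4t_C.

Process children before parents. At each site, merge parcels until their total size reaches k, output the resulting class, and repeat. Send the remainder, which has fewer than k tuples, to the parent as one parcel. At a selected site, add the remainder to the host and output that class.

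All parcels and hosts have nonnegative charge. So every class is valid, and it has fewer than 3K tuples.

Apply (1) at the tuples r_C. The sum of the class costs is at most the sum of three quantities:

- the costs of the original parcels with their tuples r_C, which total O(Lβ + LΔ);
- the distances to parents, each used once, which total O(κΔ) by (4);
- the costs of the hosts with their tuples r_C, which total at most Δ.

The distortion is thus O(K(L + κ)ρ³L³β). Finally, Kβ = κ·OPT. □

### 4.4 Finding Collections

**Lemma 10** *The subroutine of Section 4.1 can be implemented*

*(i) with ρ = 1, in time (nΛ)^{O(HL)};*

*(ii) with ρ = O(log³ K), in time polynomial in n and Λ.*

**Proof:** (i) The family {D} has weight at most H, so no heavier family is needed. A pattern of cost 0 is contained in every pattern that it meets, and every other pattern has weight at least ε. It is therefore enough to enumerate families of at most H/ε = O(HL) patterns. For each family, choose the tuples by the knapsack dynamic program.

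(ii) Build a graph with a vertex of weight 0 for each tuple and a vertex of weight w(P) for each pattern, joined by containment. For each site C and each toll value t in C, add a *key* of weight t, adjacent to all tuples of C.

For each free tuple u of the required colour, add a *terminal* of weight 0. Join it to u if u is untolled. Otherwise join it to the keys of u's site whose weights are at least u's toll.

A collection of j tuples gives a connected subgraph that contains r and j terminals and weighs no more than its price. Conversely, such a subgraph gives a collection of price at most twice its weight. To see this, take its patterns, the pattern ⟨{r}⟩, and every site one of whose keys is used. Recall that each toll in C is at least c(C).

We approximate this subgraph problem by cluster merging, in the manner of Awerbuch, Azar, Blum and Vempala [2]. We use the following consequence of the spider decomposition of Klein and Ravi [7].

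> Suppose a connected vertex-weighted graph of weight at most U contains t ≥ 2 specified vertices. Then there are a vertex v and s ≥ 2 specified vertices such that the weight of v plus the distances from v to those vertices is at most sU/t. Here the distances exclude the weight of v.

Guess U between the optimal weight and twice that weight, by trying 0 and the values ε2^i. Delete all vertices whose distance from r exceeds U. Put λ = ⌈log₂(2K)⌉.

Suppose j′ terminals are still missing. We find at least j′/8 new terminals in a connected subgraph of weight O(λ²U), and join that subgraph to r at additional weight at most U. Repeating this O(λ) times proves (ii).

Start with every new terminal as its own cluster. A cluster has *rank* i if its size lies in [2^i, 2^{i+1}). Stop when some cluster has at least j′/8 terminals.

Before that happens, let t_i be the number of clusters of rank i that contain a terminal of the optimal subgraph. That subgraph has at least j′ new terminals. The ranks with t_i ≤ 1 account for fewer than j′/2 of them. Hence some rank has t_i ≥ 2 and t_i·2^{i+1} ≥ j′/(2λ).

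By the quoted result, some vertex v can be joined to s ≥ 2 clusters of that rank at weight at most

s·2^i·4λU/j′.

Find such a join by trying each v and each rank and sorting the distances. Merge the joined clusters. If s > ⌈j′/2^i⌉, use only the nearest ⌈j′/2^i⌉ clusters. This is then the last merge, and we pay separately for v, which weighs at most U.

Each merge charges at most 4λU/j′ to each terminal involved, and it increases that terminal's rank. So each terminal is charged at most λ times. The final cluster has at most 3j′ terminals, and its weight is therefore O(λ²U). □

**Proof of Theorem 1:** Take R = KH, and use Lemma 10(ii) in Lemma 9. Then ρ³L⁴ = O(log¹³(KH)). There are at most n moves. All other steps take time polynomial in n and the number of patterns. □

**Proof of Theorem 2:** If β ≥ H, take R = H and use Lemma 10(i) in Lemma 9.

If β < H, an optimal partition has fewer than H classes of positive cost. Enumerate all lists of fewer than H patterns. For each list, process the groups of tuples with identical quasi-identifiers one at a time, by dynamic programming.

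The state records how many red and blue tuples each listed pattern has received. A group may give tuples to the listed patterns that contain it, provided that what remains of the group is empty or valid. At the end, every listed pattern must have received a valid set. This finds an optimal partition in time (nΛ)^{O(H)}.

Run both procedures and return the better solution. □

## 5 More General Settings

### 5.1 Multiple Sensitive Values

As suggested in [15, Section 6.1], several rare sensitive values may be protected by capping their combined frequency. Colouring all their tuples red gives both theorems for that requirement. The comparison is with the optimum under the combined cap. The proof does not cover a separate cap for each value.

### 5.2 Weighted Taxonomies

The height of a taxonomy node may be replaced by any integer weight that is 0 at the leaves and increases strictly towards the root. Let H now be the sum of the root weights. Inequality (1), the count of patterns and the description of patterns of cost 0 are unchanged, so both proofs apply. In Theorem 1, the ratio depends only polynomially on the number of bits in these weights.

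## 6 Conclusion

For one sensitive value and α = 1/ℓ with k ≥ ℓ, the least distortion of an exactly (α, k)-anonymous local recoding can be approximated within a polylogarithmic factor, in time polynomial in the table and its generalization lattice. For a fixed schema, the factor O(log⁴(2H)) is attainable in polynomial time for all such k and ℓ.

The guarantees are asymptotic. Their constants are large, the lattice is exponential in the number of attributes, and we have not evaluated the algorithm experimentally. The results also do not address attacks that exploit knowledge of the algorithm [14]. It remains open whether the ratio can be reduced to O(log(2H)), and whether similar bounds hold for every α.
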